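# The Price of Timers in Caching with Renewal Content Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time domain buffer sharing, as proposed by Chen and Poor, a content item receives a maximum caching time on arrival and is dropped if the buffer is full. This paper determines, up to an additive constant, the largest factor by which a causal policy can improve the resulting hit ratio. Items have equal size, arrive as a renewal process, and are requested at most once after independent delays. For every interarrival law and every buffer size $L$, the largest factor over all request delay distributions lies between $\kappa_L$ and $\kappa_L+4$. Here $\kappa_L=\mathbb E\,U(S_L)/L$, where $U$ is the renewal function and $S_L$ is a sum of $L$ interarrival times. The lower bound is achieved by overwriting the buffer cyclically, while the upper bound holds even if all future arrivals are known. Over interarrival laws with squared coefficient of variation $c^2$, the largest factor is $\ln(1+c^2/L)+O(1)$, and gamma arrivals attain it. Finally, a policy that checks the age of each item at every arrival is shown to achieve at least half of the optimal causal hit ratio.

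## I. Introduction

A user that stores pushed content before asking for it can save a later transmission. Since its buffer is small, the user must decide how long each item deserves to stay. This decision can draw on the distribution of the item's request time, known as the request delay information (RDI).

Chen and Poor [1] proposed probabilistic caching for this purpose. Each item draws a maximum caching time from a distribution that depends on its RDI, and an item that meets a full buffer is blocked. They modeled the buffer as a $G/GI/L/0$ queue and optimized the policy through a diffusion approximation, in which burstiness enters through a variability parameter $c^2$. Their optimization stays within this class of policies. Their earlier work [2] obtained optimal replacement by dynamic programming, but for a finite set of items whose transmissions are scheduled by the base station.

Related results suggest that little is lost by such simple policies. Panigrahy *et al.* [3] bounded the hit probability of all nonanticipative caches. Carrasco, Ferragut, and Paganini [4] showed that timers attain this bound in a large-scale limit when hazard rates decrease. For loss systems with Poisson arrivals, Levi and Radovanović [5] proved that static admission earns a fraction $1-B(L,L)\ge 1/2$ of the optimum, where $B$ is the Erlang-B formula. Elmachtoub and Shi [6] proved a $15/19$ guarantee for static pricing with regular valuations. The values of state information and of lookahead in large Poisson systems were studied in [7] and [8]. Logarithmic losses are known for nonpreemptive interval selection with adversarial input [9]. We know of no corresponding characterization for a finite buffer with general renewal arrivals.

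In this paper, we give one for items of equal size with independent request delays. By the *gain* we mean the ratio of the optimal causal hit ratio to that of the best probabilistic caching policy, maximized over all RDIs.

1. For every interarrival law and every $L$, the gain lies in $[\kappa_L,\kappa_L+4]$. For interarrival laws with decreasing failure rate it lies in $[\kappa_L,\kappa_L+1-1/L]$, which is exact for $L=1$ (Theorem 2).
2. Suppose that the interarrival time has finite variance and probabilistic caching has hit ratio at most $h\le1$. Then the optimal hit ratio is at most $h(\Lambda+3)$, where $\Lambda=\ln^+\min\{(1+c^2)/L,\,1/h\}$. With gamma arrivals it can be as large as $h(\Lambda-3/2)$ (Theorems 3 and 4). Hence no constant-factor guarantee holds for renewal arrivals.
3. Replacing each timer by a set of ages at which the item is retained restores a guarantee of one half (Theorem 5).

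The lower bounds hold even against timers chosen with full knowledge of the past. The upper bounds hold even against policies that know all future arrivals.

Several of our tools come from elsewhere. The RDI in the lower bound is an analogue of the equal-revenue distribution in auction theory. The upper bound replaces an adaptive holding time by an independent copy, in the spirit of Klass's decoupling of stopped sums [10], and uses a truncation inequality of Erickson [11]. Theorem 5 adapts the balanced thresholds of prophet inequalities [12]; see [13] for a related guarantee for reusable resources.

Section II describes the model. Sections III and IV bound the gain from below and above, and Section V relates it to the variance. Section VI gives the improved policy. Sections VII and VIII contain numerical examples and conclusions.

## II. System Model

Item $k$ arrives at time $\tau_k$, where $\tau_1=0$ and $\tau_{k+1}=\tau_k+Z_k$. The $Z_k$ are i.i.d. copies of a random variable $Z\in(0,\infty)$. Let $S_j=Z_1+\dots+Z_j$ with $S_0=0$, and let $(S_j')$ be an independent copy of $(S_j)$. No moment is assumed finite unless stated. When the variance is finite, we write $\lambda=1/\mathbb EZ$ and $c^2=\lambda^2\operatorname{Var}Z$. We use $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$, and $\ln^+x=(\ln x)^+$.

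Item $k$ has a class $C_k\in\{1,\dots,N\}$ and a request delay $X_k\in(0,\infty]$, where $X_k=\infty$ means that it is never requested. The pairs $(C_k,X_k)$ are i.i.d. and independent of the arrivals. Class $i$ has probability $\pi_i>0$ and RDI $P_i(x)=\Pr\{X_k\le x\mid C_k=i\}$. We assume $\Pr\{X_k<\infty\}>0$.

An item can enter the buffer only on arrival, and it leaves when it is requested or removed. Simultaneous events are processed in the order request, removal, admission. Let $T_k\in[0,\infty]$ be the time for which item $k$ would be cached if it were never requested. The item occupies the buffer during $[\tau_k,\tau_k+W_k)$, where $W_k=T_k\wedge X_k$. No instant may lie in more than $L$ of these intervals.

Item $k$ is a hit if $X_k\le T_k$ and $X_k<\infty$. Let $H_n$ be the expected number of hits among the first $n$ items. The hit ratio is $\limsup_n H_n/n$.

We consider four nested classes of policies.

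* A *probabilistic* policy [1] draws $T_k$ independently from a distribution $f_{C_k}$, except that $T_k=0$ if the buffer is full.
* A *timer* policy fixes $T_k$ at time $\tau_k$, using the whole history and independent randomness.
* A *causal* policy may admit and remove items using the history up to the present and independent randomness.
* A *schedule-aware* policy lets $T_k$ be any function of all arrival times, all classes, independent randomness, and the delays $X_j$ with $j\neq k$.

For a causal policy, $T_k$ is obtained by running the policy with $X_k$ replaced by $\infty$. This run agrees with the actual one before $\tau_k+X_k$, so causal policies are indeed schedule-aware. The supremal hit ratios of the four classes satisfy
$$r_{\rm prob}\le r_{\rm timer}\le r_{\rm causal}\le r_{\rm sched}.$$
For a given interarrival law, define the gains
$$G_L=\sup\frac{r_{\rm causal}}{r_{\rm prob}},\qquad \bar G_L=\sup\frac{r_{\rm sched}}{r_{\rm prob}},$$
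where the suprema are over $N$, $(\pi_i)$, and $(P_i)$. Lemma 2 below shows that $r_{\rm prob}>0$.

Finally, we introduce the renewal functions
$$U(t)=\sum_{j\ge0}\Pr\{S_j<t\},\qquad m(t)=\sum_{j\ge1}\Pr\{S_j<t\}.$$
The function $U$ vanishes for $t\le0$ and has $U(0+)=1$. On $[0,\infty)$ it is finite, nondecreasing, left-continuous, unbounded, and subadditive. For $u\ge1$, let $t_u=\sup\{t\ge0:U(t)\le u\}$. Then
$$U(t_u)\le u\le U(t_u+),\qquad U(w)>u\iff w>t_u. \tag{1}$$
Our results are expressed through the possibly infinite quantities
$$\kappa_L=\frac{\mathbb E\,U(S_L)}{L}=\frac1L\sum_{j\ge0}\Pr\{S'_j<S_L\},\qquad D_L=\mathbb E\,(U(Z)-L)^+ .$$

## III. Achievable Gain with Matched RDI

In this section, we compare timer policies with *cyclic overwriting*, which writes item $k$ into slot $k \bmod L$. This policy needs no statistical knowledge. It has $T_k=\tau_{k+L}-\tau_k$, so its hit ratio for a single class with RDI $P$ is $r_{\rm cyc}=\mathbb E\,P(S_L)$.

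A timer of length $t$ covers $U(t)$ arrival epochs on average. We choose an RDI that rewards a timer at most in proportion to this cost. For $\varepsilon,\delta>0$, let
$$U_\delta(t)=\frac1\delta\int_{t-\delta}^tU(s)\,ds,\qquad P(t)=1-e^{-\varepsilon U_\delta(t)}. \tag{2}$$
This *matched RDI* has a density, and every item is eventually requested. Moreover, $U_\delta\le U$, and $U_\delta\to U$ pointwise as $\delta\downarrow0$.

**Lemma 1.** *For a single class with RDI (2), we have $r_{\rm timer}\le\varepsilon L$ for every $L$.*

*Proof.* The variable $\varepsilon U_\delta(X_k)$ is exponential with mean one. Therefore
$$P(t)=\varepsilon\,\mathbb E\,U_\delta(X_k\wedge t)\le\varepsilon\,\mathbb E\,U(X_k\wedge t).$$
Fix $M<\infty$, and let $K_k$ count the arrival epochs in $[\tau_k,\tau_k+(W_k\wedge M))$. Under a timer policy, $T_k$, $X_k$, and $(Z_j)_{j\ge k}$ are independent. Hence
$$\Pr\{X_k\le T_k\wedge M\}\le\varepsilon\,\mathbb E\,U(X_k\wedge T_k\wedge M)=\varepsilon\,\mathbb EK_k .$$
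The sum $K_1+\dots+K_n$ counts only epochs before $\tau_n+M$, each at most $L$ times. Its mean is thus at most $L(n-1+U(M))$. The hit ratio is therefore at most $\varepsilon L+1-P(M)$. Let $M\to\infty$. ∎

**Theorem 1.** *For every interarrival law, every $L$, and every $g<\kappa_L$, there is a single-class RDI for which $r_{\rm cyc}\ge g\,r_{\rm timer}$. In particular, $G_L\ge\kappa_L$.*

*Proof.* By Lemma 1, the matched RDI gives
$$\frac{r_{\rm cyc}}{r_{\rm timer}}\ge\frac{\mathbb E\,[1-e^{-\varepsilon U_\delta(S_L)}]}{\varepsilon L}.$$
Let $\delta\downarrow0$ and then $\varepsilon\downarrow0$. By bounded and then monotone convergence, the right side tends to $\kappa_L$. ∎

Cyclic overwriting gains because it keeps an item through a long silence, when no other item needs the slot, but releases it quickly during a burst. A timer is set before it is known which of the two will follow.

## IV. Maximum Gain with an Arbitrary Interarrival Law

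In this section, we show that no RDI and no schedule-aware policy can improve on Theorem 1 by more than an additive constant.

### A. Blocking Probability

We need a bound on blocking that involves no approximation. A *local rule* gives each item $k$ a tentative caching time $\tilde T_k$. This time is a fixed function of $C_k$, a private random seed, and $Z_k,Z_{k+1},\dots$. We require that the event $\{\tilde T_k>\tau_{k+j}-\tau_k\}$ not depend on $Z_{k+j},Z_{k+j+1},\dots$. The rule sets $T_k=\tilde T_k$ if a slot is free at $\tau_k$, and $T_k=0$ otherwise. Every probabilistic policy is a local rule. Define
$$\rho=\Pr\{X_1\le\tilde T_1,\ X_1<\infty\},\qquad \mu=\mathbb E\,\#\{j\ge1:S_j<\tilde T_1\wedge X_1\}.$$

**Lemma 2.** *Every local rule satisfies $H_n/n\ge L\rho/(L+\mu)$ for all $n$.*

*Proof.* Assume $\mu<\infty$. Let $A_k$ indicate that item $k$ finds a free slot, and put $a=\sum_{k\le n}\mathbb EA_k$. By induction, $A_k$ is determined by $Z_1,\dots,Z_{k-1}$ and the classes, seeds, and delays of earlier items. It is therefore independent of $(\tilde T_k,X_k,Z_k,Z_{k+1},\dots)$, which gives $H_n=a\rho$.

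A blocked item finds $L$ earlier items in the buffer, so
$$L\sum_{j\le n}(1-A_j)\le\sum_{k\le n}A_k\,\#\{j>k:\tau_j-\tau_k<\tilde T_k\wedge X_k\}.$$
Taking expectations gives $L(n-a)\le a\mu$, that is, $a\ge nL/(L+\mu)$. ∎

### B. Imitation by Probabilistic Caching

Call nonnegative lengths $(w_1,\dots,w_n)$ a *packing* if the intervals $[\tau_k,\tau_k+w_k)$ lie in $[0,\tau_{n+1})$ and no instant lies in more than $L$ of them. Every policy yields the packing $w_k=W_k\wedge(\tau_{n+1}-\tau_k)$.

**Lemma 3.** *For every schedule-aware policy and every $t\in[0,\infty]$, this packing satisfies*
$$H_n\le L+\mathbb E\,\#\{k\le n:w_k>t\}+r_{\rm prob}\Big(n+\frac1L\sum_{k\le n}\mathbb E\,m(w_k\wedge t)\Big). \tag{3}$$

*Proof.* Put $T_k'=T_k\wedge(\tau_{n+1}-\tau_k)\wedge t$. A hit with $X_k>T_k'$ either occupies the buffer at $\tau_{n+1}$ or has $w_k>t$. The first two terms of (3) account for these hits.

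For the remaining hits, let $f_i$ be the average over $k\le n$ of the conditional law of $T_k'$ given $C_k=i$. Given $C_k$, the variables $T_k'$ and $X_k$ are independent. The probabilistic policy $(f_i)$ draws its timers independently of the arrivals, so it has
$$\rho=\frac1n\sum_{k\le n}\Pr\{X_k\le T_k'\},\qquad \mu=\frac1n\sum_{k\le n}\mathbb E\,m(T_k'\wedge X_k).$$
Here $T_k'\wedge X_k=w_k\wedge t$. Lemma 2 gives $\rho\le r_{\rm prob}(1+\mu/L)$, which proves (3). ∎

### C. Characterization of the Gain

Lemma 3 leaves a question about packings, in which the RDI plays no part.

**Lemma 4.** *Every random packing satisfies*
$$\sum_{k\le n}\mathbb E\,U(w_k)\le nL(D_L+3). \tag{4}$$
*If $m$ is concave on $[0,\infty)$, it also satisfies*
$$\sum_{k\le n}\mathbb E\,m(w_k)\le n(L\kappa_L-1). \tag{5}$$

*Proof.* Put $t=t_L$ and suppose first that $t>0$. Define
$$\varphi(z)=\frac Lt\,(z\wedge t)+(U(z)-L)^+ .$$
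By (1), $\varphi(z)=Lz/t$ for $z\le t$ and $\varphi(z)=U(z)$ for $z>t$. Subadditivity gives $U(y)\le\lceil y/t\rceil U(t)\le L+Ly/t$ for all $y\ge0$.

Let $J_k=\{j:\tau_k\le\tau_j<\tau_k+w_k\}$, so that $w_k\le\sum_{j\in J_k}Z_j$. Use subadditivity to split off each term exceeding $t$, and apply the preceding inequality to the sum of the others. This yields
$$U(w_k)\le L+\sum_{j\in J_k}\varphi(Z_j).$$
The sets $J_k$ lie in $\{1,\dots,n\}$, and each index belongs to at most $L$ of them. Hence the left side of (4) is at most $nL(1+\mathbb E\varphi(Z))$.

Let $\nu$ be the first $j$ with $S_j>t$. Then $\mathbb E\nu=U(t+)\ge L$ and $\sum_{j\le\nu}(Z_j\wedge t)\le2t$. As in [11], Wald's identity gives $L\,\mathbb E(Z\wedge t)\le2t$. Thus $\mathbb E\varphi(Z)\le2+D_L$, and (4) follows. If $t=0$, then (1) forces $L=1$. The same argument then applies with $\varphi=U$, for which $\mathbb E\varphi(Z)=1+D_1$.

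To prove (5), fix $x\in(0,\infty]$. For $s<\tau_{n+1}$, let $Q(s)$ count the arrivals in $(s-x,s]$. At most $L\wedge Q(s)$ of the intervals $[\tau_k,\tau_k+(w_k\wedge x))$ contain $s$. Exactly $L\wedge Q(s)$ of the intervals $[\tau_k,\tau_{k+L}\wedge(\tau_k+x))$ with $k\le n$ contain $s$. Integrating over $s\in[0,\tau_{n+1})$ gives
$$\sum_{k\le n}(w_k\wedge x)\le\sum_{k\le n}\big((\tau_{k+L}-\tau_k)\wedge x\big).$$
Since $m$ is concave and nondecreasing with $m(0+)=0$, it is a nonnegative mixture of the functions $w\mapsto w\wedge x$, $x\in(0,\infty]$. Therefore $\sum_k m(w_k)\le\sum_k m(\tau_{k+L}-\tau_k)$. Each term on the right has mean $L\kappa_L-1$. ∎

**Lemma 5.** *We have $D_L\le\kappa_L$.*

*Proof.* For $u\ge 1$, let $\psi(u)=\Pr\{U(Z)>u\}=\Pr\{Z>t_u\}$. By (1),
$$u\le\sum_{j\ge0}\Pr\{S_j\le t_u\}\le\sum_{j\ge0}(1-\psi(u))^j,$$
so $\psi(u)\le1/u$. Since $S_L\ge\max_{j\le L}Z_j$,
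$$\Pr\{U(S_L)>u\}\ge1-(1-\psi(u))^L\ge L\psi(u)-\frac{L^2}{2u^2}.$$
Integrating over $u\ge L$ gives $\mathbb E(U(S_L)-L)^+\ge LD_L-L/2$.

Next, $U(t)\wedge L\ge\sum_{j=0}^{L-1}\Pr\{S_j'<t\}$. For $j<L$ we have $\Pr\{S_j'<S_L\}\ge\Pr\{S_j'\le S_j\}\ge1/2$. Hence $\mathbb E[U(S_L)\wedge L]\ge L/2$. Adding the two bounds gives $L\kappa_L\ge LD_L$. ∎

We can now state the main result.

**Theorem 2.** *For every interarrival law and every $L\ge1$,*
$$D_L\le\kappa_L\le G_L\le\bar G_L\le D_L+4 .$$
*If $m$ is concave, then also $\bar G_L\le\kappa_L+1-1/L$. In that case,*
$$G_1=\bar G_1=\mathbb E\,U(Z)=\sum_{j\ge0}\Pr\{S_j'<Z_1\}. \tag{6}$$

*Proof.* The lower bounds are Lemma 5 and Theorem 1. For the upper bounds, take $t=\infty$ in (3) and insert either (4), using $m\le U$, or (5). Then divide by $n$ and let $n\to\infty$. ∎

Brown [14] proved that $m$ is concave whenever $Z$ has decreasing failure rate. This covers all mixtures of exponentials, as well as gamma and Weibull laws with shape at most one. For mixtures, the gain is limited by the number of time scales, however large the variance is.

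**Corollary 1.** *If $Z$ is a mixture of $K$ exponentials, then $\bar G_1\le2K$, and $\bar G_L\le2K+3$ for all $L$.*

*Proof.* Let component $l$ have weight $p_l>0$ and rate $\lambda_l$. For $t>0$, $U(t)$ is the mean number of steps needed for $S_j$ to reach $t$. If only the steps of component $l$ contribute to the sum, this mean rises to $(1+\lambda_lt)/p_l$. Apply this bound when $Z$ comes from component $l$ to get $\mathbb E\,U(Z)\le\sum_lp_l\cdot2/p_l=2K$. Hence $D_L\le2K-1$, and Theorem 2 applies. ∎

## V. Maximum Gain with a Given Variance and Hit Ratio

In this section, we find how large the gain can be for a given $c^2$. We also keep track of the hit ratio, which tends to zero in the proof of Theorem 1.

### A. Logarithmic Upper Bounds

**Lemma 6.** *For any sequence of random packings, one for each $n$, and any $u\ge L$,*
$$\limsup_n\frac1n\,\mathbb E\,\#\{k\le n:w_k>t_u\}\le\frac Lu, \tag{7}$$
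$$\limsup_n\frac1n\sum_{k\le n}\mathbb E\,[U(w_k)\wedge u]\le L\Big(1+\ln\frac uL\Big). \tag{8}$$

*Proof.* Divide the items into consecutive blocks. A block starting with item $\sigma$ consists of all items arriving in $[\tau_\sigma,\tau_\sigma+t_u]$. The block sizes are i.i.d. with mean $U(t_u+)\ge u$. By the elementary renewal theorem, the expected number of blocks meeting $\{1,\dots,n\}$ is at most $n/u+o(n)$.

An interval longer than $t_u$ contains the last arrival epoch of the block in which it starts. Each block therefore has at most $L$ such intervals, which proves (7).

By (1), $U(w)\wedge u\le L+\int_L^u\mathbf 1\{w>t_y\}\,dy$. Now (8) follows from (7) and the reverse Fatou lemma, since the averaged integrands are at most one. ∎

**Theorem 3.** *For every interarrival law, every $L$, and all RDIs,*
$$r_{\rm sched}\le r_{\rm prob}\Big(3+\ln\frac1{r_{\rm prob}}\Big). \tag{9}$$
*If $Z$ has finite variance, then also*
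$$r_{\rm sched}\le r_{\rm prob}\Big(3+\ln^+\frac{1+c^2}{L}\Big). \tag{10}$$

*Proof.* For $u\ge L$, take $t=t_u$ in (3). Since $m(w\wedge t_u)\le U(w)\wedge u$, Lemma 6 gives
$$r_{\rm sched}\le \frac Lu+r_{\rm prob}\Big(2+\ln\frac uL\Big).$$
The choice $u=L/r_{\rm prob}$ proves (9).

Lorden's inequality [15] states that $U(w)\le\lambda w+1+c^2$. With $u=\max\{L,1+c^2\}$, it implies $m(w)\le(U(w)\wedge u)+\lambda w$. Every packing has $\sum_kw_k\le L\tau_{n+1}$, so $\lambda\sum_k\mathbb Ew_k\le nL$. Inserting this and (8) into (3) with $t=\infty$ proves (10). ∎

### B. Tightness for Gamma Arrivals

**Theorem 4.** *Let $L\ge1$, $0<c^2<\infty$, and $0<h\le1$, and put*
$$\Lambda=\ln^+\min\Big\{\frac{1+c^2}{L},\ \frac1h\Big\}.$$

*(a) For renewal arrivals with this $c^2$ and any RDIs, $r_{\rm prob}\le h$ implies $r_{\rm sched}\le h(\Lambda+3)$.*

*(b) For gamma interarrival times with this $c^2$, there is a single-class RDI with $r_{\rm timer}\le h$ and $r_{\rm cyc}\ge h(\Lambda-3/2)$.*

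*Proof.* Part (a) follows from Theorem 3, because $r(3+\ln(1/r))$ increases on $(0,1]$.

For (b), use the matched RDI with $\varepsilon=h/L$. Lemma 1 gives $r_{\rm timer}\le h$. We may assume $\Lambda>3/2$, which implies $c^2>L\ge1$.

The gamma law has shape $1/c^2$. For $j\ge1$, the ratio $S_L/(S_L+S_j')$ therefore has the beta distribution with parameters $a=L/c^2<1$ and $b=j/c^2$. Log-convexity of the gamma function gives $\Gamma(a+b+1)\ge\Gamma(a+1)\Gamma(b+1)$. Since also $x^{a-1}\ge1$ on $(0,1]$,
$$\Pr\{S_j'<S_L\}=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\int_{1/2}^1x^{a-1}(1-x)^{b-1}dx\ge\frac{ab}{a+b}\cdot\frac{2^{-b}}{b}=\frac{L\,2^{-j/c^2}}{L+j}. \tag{11}$$
The final bound also holds for $j=0$.

The count $\#\{j\ge0:S_j'<t\}$ has mean $U(t)$, and it exceeds $j$ exactly when $S_j'<t$. Jensen's inequality for the concave function $1-e^{-\varepsilon x}$, applied conditionally on $S_L$, gives
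$$\lim_{\delta\downarrow0}r_{\rm cyc}=\mathbb E\,[1-e^{-\varepsilon U(S_L)}]\ge\sum_{j\ge0}\big(e^{-\varepsilon j}-e^{-\varepsilon(j+1)}\big)\Pr\{S_j'<S_L\}. \tag{12}$$
The bound in (11) decreases in $j$. With $y=h+(L/c^2)\ln2$, the sum in (12) is thus at least
$$\int_0^\infty\varepsilon e^{-\varepsilon x}\,\frac{L\,2^{-x/c^2}}{L+x}\,dx=h\int_0^\infty\frac{e^{-yv}}{1+v}\,dv=h\int_0^\infty ye^{-yv}\ln(1+v)\,dv .$$
Replacing $\ln(1+v)$ by $\ln v$ bounds this below by $h(\ln(1/y)-\gamma)$, where $\gamma$ is Euler's constant.

Finally, $h\le e^{-\Lambda}$ and $L/c^2\le2L/(1+c^2)\le2e^{-\Lambda}$, so $y\le(1+2\ln2)e^{-\Lambda}$. Since $\gamma+\ln(1+2\ln2)<1.45$, a sufficiently small $\delta$ proves (b). ∎

Taking $h$ small shows that the largest gain for a given $c^2$ is $\ln(1+c^2/L)+O(1)$, with an absolute implied constant. The Appendix shows that the renewal assumption is needed for this conclusion.

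## VI. Caching with Retention Sets

In this section, we remove the logarithmic loss relative to causal policies. The new policy still treats items separately and still blocks an item that meets a full buffer.

Charge an item a price $\theta>0$ for each arrival epoch at which it occupies the buffer. The value of a class-$i$ item of age $x$, weighted by its probability of being unrequested, is described by
$$v_i(x)=\Big(\mathbb E\big[P_i(x+Z)-P_i(x)+v_i(x+Z)\big]-\theta\,(1-P_i(x))\Big)^+. \tag{13}$$
We define $v_i$ by iterating the right side from the zero function. By induction, the iterates increase and are bounded by $\Pr\{x<X_1<\infty\mid C_1=i\}$. Their limit therefore solves (13) and tends to zero as $x\to\infty$.

Put $\bar v(\theta)=\sum_i\pi_iv_i(0)\le1$. Each iterate is convex and nonincreasing in $\theta$, so $\bar v$ is continuous and nonincreasing on $(0,\infty)$. Moreover, $v_i(0)\ge\mathbb E\,P_i(S_l)-l\theta$ for every $l$, so $\bar v(0+)>0$. There is thus a unique price with
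$$\bar v(\theta)=L\theta .$$
At this price, the *retention set* of class $i$ is $\mathcal R_i=\{x\ge0:v_i(x)>0\}$. The *retention policy* is the local rule that removes an item at the first arrival epoch, including its own, at which its age lies outside its retention set.

**Theorem 5.** *For every interarrival law, every $L$, and all RDIs, the retention policy has hit ratio at least $L\theta$, while $r_{\rm causal}\le2L\theta$.*

*Proof.* Consider item $k$ under a causal policy, and condition on $C_k=i$. Put $Y_j=\tau_{k+j}-\tau_k$ and $I_j=\mathbf 1\{T_k>Y_j\}$. The delay $X_k$ is independent of $(I_j,Y_j,Y_{j+1})$. By causality, $Z_{k+j}$ is independent of $(I_j,Y_j)$. Hence (13) gives
$$\begin{aligned}\Pr\{\text{item }k\text{ is a hit},\ Y_j<X_k\le Y_{j+1}\}&\le\mathbb E\,I_j[P_i(Y_{j+1})-P_i(Y_j)]\\&\le\theta\Pr\{W_k>Y_j\}+\mathbb E\,I_j[v_i(Y_j)-v_i(Y_{j+1})]\\&\le\theta\Pr\{W_k>Y_j\}+\mathbb E\,[I_jv_i(Y_j)-I_{j+1}v_i(Y_{j+1})].\end{aligned}\tag{14}$$
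Sum over $0\le j\le n-k$, average over the class, and sum over $k\le n$. The first terms add up to at most $\theta Ln$, because at most $L$ items occupy the buffer at each epoch. The second terms telescope to at most $n\bar v(\theta)=\theta Ln$. At most $L$ of the first $n$ items are hit after $\tau_{n+1}$. Therefore $H_n\le2\theta Ln+L$.

Now apply (14) to item 1 under the retention policy. This item is never blocked, and all three inequalities become equalities. Indeed, $I_j=1$ implies that the item is not removed before $Y_{j+1}$ and that $v_i(Y_j)>0$, while $I_j>I_{j+1}$ implies $v_i(Y_{j+1})=0$. In addition, $I_0v_i(0)=v_i(0)$ and $\mathbb E\,v_i(Y_j)\to0$. Summing over all $j$ and averaging over the class gives
$$\rho=\bar v(\theta)+\theta\sum_{j\ge0}\Pr\{W_1>S_j\}\ge\theta(L+\mu).$$
In particular, $\mu<\infty$. By Lemma 2, the hit ratio is at least $L\theta$. ∎

## VII. Numerical Results

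In this section, we evaluate the formulas above for $L=1$.

For Poisson arrivals, $U(t)=1+\lambda t$ for $t>0$, so (6) gives $G_1=2$. The bursty traffic used in [1] has interarrival density $\frac53e^{-5z}+\frac{40}3e^{-20z}$, with $c^2=2$. Laplace inversion gives $m(t)=10t+\frac12(1-e^{-10t})$. Since $\mathbb EZ=1/10$ and $\mathbb Ee^{-10Z}=5/9$, its gain is exactly $G_1=20/9$.

Next, consider gamma arrivals with $c^2=100$. By (6) and (11),
$$G_1\ge\sum_{j\ge0}\frac{2^{-j/100}}{j+1}>5,$$
and (10) gives $G_1<7.7$. A mixture of two exponentials with the same mean and variance has $G_1\le4$ by Corollary 1. Thus $c^2$ bounds the gain but does not determine it.

The improvement is also visible at moderate hit ratios. For the same gamma arrivals, take the matched RDI with $\varepsilon=0.1$ and small $\delta$. No timer policy has a hit ratio above $0.10$. By (11) and (12), cyclic overwriting has a hit ratio above $0.24$.

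## VIII. Conclusions

For renewal arrivals of equal-size items with independent request delays, we have located the largest gain over probabilistic caching in the interval $[\kappa_L,\kappa_L+4]$. For a given $c^2$, this gain can reach $\ln(1+c^2/L)+O(1)$ and no more. Choosing timers from the buffer state does not remove the loss, whereas retention sets limit it to a factor of two relative to the causal optimum.

These gains are worst cases over the RDI, and a particular RDI may allow much less. Because of the additive constants, our bounds also do not determine how close the gain is to one when $L$ is much larger than $1+c^2$.

## Appendix: Arrivals That Are Not Renewal

For a general arrival count $A(\tau)$, the parameter in [1] is $c^2=\lim_{\tau\to\infty}\operatorname{Var}A(\tau)/(\lambda\tau)$. The following example shows that this parameter alone does not bound the gain.

**Theorem 6.** *For $L=1$ and every $J\ge1$, there are a deterministic periodic arrival sequence, for which $c^2=0$, and a single-class RDI such that $r_{\rm cyc}\ge\frac{J+1}8\,r_{\rm prob}$.*

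*Proof.* Let items arrive at the times $10^{J+1}l+\sum_{i=1}^Jb_i10^i$, where $l\ge0$ is an integer and $b_i\in\{0,1\}$. For $0\le j\le J$, a level-$j$ cluster consists of $2^j$ items sharing $l,b_{j+1},\dots,b_J$. Put $x_j=2\cdot10^j$. Such a cluster spans less than $x_j$ and is followed by a gap longer than $x_j$.

Put $\varepsilon=2^{-J-2}$. Let $X=x_j$ with probability $\varepsilon2^j$ for $0\le j\le J$, and let $X=\infty$ otherwise. Cyclic overwriting keeps the last item of each level-$j$ cluster beyond age $x_j$ unless it is requested. Hence $r_{\rm cyc}\ge(J+1)\varepsilon$.

For a probabilistic policy with timer $T$, put $q_j=\Pr\{T\wedge X\ge x_j\}$ and $q=\sum_{j=1}^J2^jq_j$. Since $\Pr\{X=\infty\}\ge1/2$, we have $\Pr\{T\ge x_j\}\le2q_j$. An item that finds the slot free is therefore a hit with probability at most $\varepsilon(1+2q)$.

Let $a_j$ be the expected number of items in a level-$j$ cluster that find the slot free, maximized over the time at which the slot first becomes free. Then $a_0=1$. For $j\ge1$, let $a\le a_{j-1}$ be this expectation for the first half of the cluster, under any initial condition. At most one such item has $T\wedge X\ge x_j$. One does with probability $q_ja$, and it then blocks the whole second half. It follows that $q_ja_{j-1}\le1$ and
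$$a_j\le\max_{0\le a\le a_{j-1}}\big[a+(1-q_ja)a_{j-1}\big]=a_{j-1}(2-q_ja_{j-1}).$$
Using $1/(1-z)\ge1+z$, we obtain $2^j/a_j\ge2^{j-1}/a_{j-1}+2^jq_j/4$. Thus the expected fraction of items that find the slot free is at most $1/(1+q/4)$. The hit ratio is at most $\varepsilon(1+2q)/(1+q/4)\le8\varepsilon$. ∎

## References

[1] W. Chen and H. V. Poor, "Caching with time domain buffer sharing," arXiv:1804.02797, 2018.

[2] W. Chen and H. V. Poor, "Joint pushing and caching with a finite receiver buffer: Optimal policies and throughput analysis," arXiv:1602.04500, 2016.

[3] N. K. Panigrahy, P. Nain, G. Neglia, and D. Towsley, "A new upper bound on cache hit probability for non-anticipative caching policies," arXiv:2106.06457, 2021.

[4] M. Carrasco, A. Ferragut, and F. Paganini, "Optimal local storage policy based on stochastic intensities and its large scale behavior," arXiv:2412.00279, 2024.

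[5] R. Levi and A. Radovanović, "Provably near-optimal LP-based policies for revenue management in systems with reusable resources," *Operations Research*, vol. 58, 2010.

[6] A. N. Elmachtoub and J. Shi, "The power of static pricing for reusable resources," arXiv:2302.11723, 2023.

[7] S. R. Balseiro, W. Ma, and W. Zhang, "Dynamic pricing for reusable resources: The power of two prices," arXiv:2308.13822, 2023.

[8] R. L. Bray, "The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$," arXiv:2601.14538, 2026.

[9] R. J. Lipton and A. Tomkins, "Online interval scheduling," *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 1994.

[10] M. J. Klass, "A best possible improvement of Wald's equation," *Annals of Probability*, vol. 16, 1988.

[11] K. B. Erickson, "The strong law of large numbers when the mean is undefined," *Transactions of the American Mathematical Society*, vol. 185, 1973.

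[12] E. Samuel-Cahn, "Comparison of threshold stop rules and maximum for independent nonnegative random variables," *Annals of Probability*, vol. 12, 1984.

[13] P. Rusmevichientong, M. Sumida, and H. Topaloglu, "Dynamic assortment optimization for reusable products with random usage durations," *Management Science*, vol. 66, 2020.

[14] M. Brown, "Bounds, inequalities, and monotonicity properties for some specialized renewal processes," *Annals of Probability*, vol. 8, 1980.

[15] G. Lorden, "On excess over the boundary," *Annals of Mathematical Statistics*, vol. 41, 1970.
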